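# Sharp penalty thresholds for second-order and hybrid multiplier updates in strictly convex quadratic programming

Claude

*Autonomous unpublished manuscript*

Second-order multiplier updates can make an augmented Lagrangian method terminate finitely, but their classical theory is local. We determine exactly how large a constant penalty parameter $\rho$ must be for them to converge globally on strictly convex quadratic programs, when the bounds are penalized and the subproblems are solved exactly. Let $\sigma$ be the least eigenvalue among the nonsingular principal submatrices of the dual Hessian. The hybrid method that takes a second-order step once $s$ consecutive subproblems have had the same active set is guaranteed to converge if and only if $(1+\rho\sigma)^s\ge 2$. If one waits $s$ iterations without comparing active sets, the condition becomes $s\rho\sigma\ge1$. Sufficiency needs neither regularity nor strict complementarity, and with these two conditions convergence is finite. Necessity is shown by cycles on problems with three variables. Finally, if the waiting time is computed from the least eigenvalue for the current active set, then no constant in place of $2$ prevents cycling in all dimensions.

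**Keywords:** Convex quadratic programming, Augmented Lagrangian, Second-order multiplier update, Finite convergence, Cycling

## 1 Introduction

Bueno, Haeser and Santos [5] proposed an augmented Lagrangian method for convex quadratic programming that penalizes the bounds and keeps the equality constraints in the subproblems. Their most efficient variant is a hybrid one, which uses the first-order multiplier update until the active set repeats and then takes a second-order step. They note that global convergence of the pure second-order update is unknown. Their finite convergence result for the hybrid variant [5, Theorem 5] assumes that the optimal active set is eventually identified [5, Assumption 4].

In this paper we ask how far that assumption can be removed without relying on further increases of the penalty parameter. Some condition is needed. Consider the problem

$$\text{Minimize } \tfrac12\|x\|^2+5x_1\ \text{ subject to }\ 2x_1+2x_2+x_3=0,\quad 0\le x_1\le2,\quad |x_2|\le1,\quad |x_3|\le2,$$

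whose solution $x^*=0$ is regular and strictly complementary. Fix $\rho=1$, give the bound $x_1\ge0$ the multiplier $9$, and set the other multipliers to zero. Under the second-order update this multiplier alternates between $9$ and $1$, and the primal iterates alternate between $\pm(1.4,-1.1,-0.6)$.

Our main contribution is the exact boundary between convergence and cycling, for exact subproblem solutions and a constant penalty parameter. With $\sigma$ as above, convergence on all strictly convex problems and from all starting multipliers holds precisely under the following conditions.

| A second-order update, when defined, is made | Condition |
|---|---|
| at every iteration | $\rho\sigma\ge1$ |
| after two subproblems with the same active set | $\rho\sigma\ge\sqrt2-1$ |
| after $s$ subproblems with the same active set | $\rho\sigma\ge2^{1/s}-1$ |
| after $s$ subproblems, whatever their active sets | $\rho\sigma\ge1/s$ |

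Thus comparing active sets strictly enlarges the safe range for every $s\ge2$, and the ratio of the two thresholds tends to $\ln2$. No fixed waiting time makes every penalty parameter safe. The cycles do not contradict the convergence theorem of [5], whose algorithm raises $\rho$ when progress is poor. They show how far any penalty rule may have to raise it.

Since $\sigma$ is not known in advance, it is natural to replace it by the least eigenvalue for the current active set. We show that this fails even if $2$ is replaced by an arbitrarily large constant. In contrast, using the least eigenvalue met so far succeeds for every $\rho>0$.

Second-order multiplier updates go back to Buys [6] and are treated by Bertsekas [4]. The superlinear convergence results of Yuan [13] and of Chen, Zhu and Zhao [7] are local. Waiting for an active set to repeat before a subspace step is a device used by Moré and Toraldo [11]. The closest results that we know concern full-step Newton methods for other piecewise linear systems: Barrios et al. [2] give a sufficient spectral condition for global convergence, while Ben Gharbia and Gilbert [3] and Armijo, Bello-Cruz and Haeser [1] construct cycles. Those iterations have no augmented Lagrangian subproblem and no waiting time. We are not aware of an earlier sharp threshold for multiplier updates.

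Section 2 describes the methods. Section 3 proves convergence at and above the thresholds, and Section 4 gives the cycles below them. Section 5 treats adaptive waiting times, and Section 6 contains our conclusions.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and $v_+$ for the componentwise positive part of $v$. For an index set $\alpha$, $v_\alpha$ is a subvector and $M_{\alpha\alpha}$ is a principal submatrix.

## 2 The Augmented Lagrangian method

We consider the feasible problem

$$\text{Minimize } f(x)=\tfrac12x^TQx+c^Tx\ \text{ subject to }\ Ax=b,\quad \ell\le x\le u, \tag{1}$$

where $Q$ is positive definite, $A\in\mathbb R^{m\times n}$ has rank $m<n$, and $\ell<u$. Its solution $x^*$ is *regular* if the rows of $A$ and the gradients of the active bounds are linearly independent. A regular solution is *strictly complementary* if every active bound has a positive multiplier.

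Put $g(x)=(\ell-x,\,x-u)$. For $\mu\in\mathbb R^{2n}$, let $x(\mu)$ minimize $f(x)+\mu^Tg(x)$ subject to $Ax=b$, and let $-q(\mu)$ be the minimum value. Then $q$ is a convex quadratic with $\nabla q(\mu)=-g(x(\mu))$. Its Hessian $M$ depends only on $A$ and $Q$. The *dual solutions* are the minimizers of $q$ on $\mathbb R^{2n}_+$. We write $\partial q$ for the subdifferential of $q$ plus the indicator function of $\mathbb R^{2n}_+$.

Given $\mu^k\ge0$ and $\rho_k>0$, iteration $k$ computes the exact solution $x^{k+1}$ of

$$\text{Minimize } f(x)+\frac1{2\rho_k}\big\|(\mu^k+\rho_kg(x))_+\big\|^2\ \text{ subject to } Ax=b.$$

The first-order estimate, the residual and the active set are

$$\nu^k=(\mu^k+\rho_kg(x^{k+1}))_+,\qquad G^k=\frac{\mu^k-\nu^k}{\rho_k},\qquad \alpha_k=\{i:\mu_i^k+\rho_kg_i(x^{k+1})\ge0\}.$$

We use the proximal interpretation of Rockafellar [12]: $x^{k+1}=x(\nu^k)$, and $\nu^k$ minimizes $q(\nu)+\|\nu-\mu^k\|^2/(2\rho_k)$ over $\nu\ge0$. In particular,

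$$G^k\in\partial q(\nu^k),\qquad G^k_{\alpha_k}=\nabla q(\nu^k)_{\alpha_k}. \tag{2}$$

The examples are verified by guessing the active set. Suppose that $\nu\ge0$ vanishes outside $\alpha$, and that $\mu^k-\rho_k\nabla q(\nu)$ equals $\nu$ on $\alpha$ and is negative elsewhere. Then $\nu=\nu^k$ and $\alpha=\alpha_k$.

### 2.1 Lagrange multipliers update

The *first-order update* is $\mu^{k+1}=\nu^k$. With constant $\rho$, repeated first-order updates converge to a dual solution [12].

Call $\alpha$ *nonsingular* if $M_{\alpha\alpha}$ is nonsingular, the empty set included. Equivalently, the rows of $A$ and the gradients of the bounds in $\alpha$ are linearly independent. There are at most $3^n$ such sets. Define

$$\sigma_\alpha=\lambda_{\min}(M_{\alpha\alpha}),\qquad \sigma_\emptyset=\infty,\qquad \sigma=\min\{\sigma_\alpha:\alpha\text{ nonsingular}\}.$$

The *Newton point* $\hat\mu(\alpha)$ of a nonsingular set minimizes $q$ over all vectors that vanish outside $\alpha$. It is the multiplier of the problem in which the bounds in $\alpha$ are imposed as equalities and the others are dropped. The *second-order update* is

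$$\mu^{k+1}=\hat\mu(\alpha_k)_+. \tag{3}$$

On $\alpha_k$ this is the update of [5, Section 2.1], since Newton's method is exact on a quadratic. Outside $\alpha_k$ we set the multipliers to zero, whereas [5] retains them. The two conventions agree whenever the preceding iteration made a first-order update with the same active set. Resetting is necessary for the pure second-order method, which could otherwise keep a positive multiplier on an inactive bound forever.

A dual solution is a fixed point of both updates, and its subproblem returns $x^*$.

### 2.2 Switching rules

Among the iterations since the last second-order update (or since the start), let $n_k$ count those up to and including $k$. Let $t_k\le n_k$ count the final consecutive ones whose active set is $\alpha_k$. Fix an integer $s\ge1$.

- **Hybrid rule $\mathrm H_s$:** use (3) if $\alpha_k$ is nonsingular and $t_k\ge s$.
- **Periodic rule $\mathrm P_s$:** use (3) if $\alpha_k$ is nonsingular and $n_k\ge s$.

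Otherwise the first-order update is used. The rule $\mathrm H_1=\mathrm P_1$ is the pure second-order method. The rule $\mathrm H_2$ is the hybrid strategy of [5], with the active sets read at the subproblem solutions. The tests written in [5] also involve sets read before solving a subproblem. Our positive results concern the rules just defined, and Remark 1 extends the cycles to those tests.

## 3 Finite convergence

In this section $\rho_k=\rho$ is constant. The proofs use $\sigma$ only as a positive lower bound for $\sigma_{\alpha_k}$ at second-order iterations. We shall show that

$$\Phi_k=q(\nu^k)+\frac{\|G^k\|^2}{2\sigma}$$

decreases from one second-order iteration to the next.

We need the standard proximal estimates (see [10, 12]). By (2), for every $y\ge0$,

$$\|\nu^k-y\|^2+\rho^2\|G^k\|^2+2\rho\big(q(\nu^k)-q(y)\big)\le\|\mu^k-y\|^2, \tag{4}$$

and equality implies $G^k\in\partial q(y)$. Taking $y=\mu^k$ gives

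$$q(\nu^k)\le q(\mu^k)-\rho\|G^k\|^2. \tag{5}$$

After a first-order update, $\|G^{k+1}\|\le\|G^k\|$, because the proximal map is nonexpansive.

The first lemma bounds the second-order correction.

**Lemma 1.** *If iteration $k$ uses (3), then $\|\mu^{k+1}-\nu^k\|\le\|G^k\|/\sigma$. If equality holds and a positive multiple of $\mu^{k+1}-\nu^k$ belongs to $\partial q(\nu^k)$, then $\mu^{k+1}$ is a dual solution.*

*Proof.* Write $\alpha=\alpha_k$ and $\hat\mu=\hat\mu(\alpha)$. By (2), the vector $\hat\mu-\nu^k$ equals $-M_{\alpha\alpha}^{-1}G^k_\alpha$ on $\alpha$ and vanishes elsewhere. Since $\nu^k\ge0$,

$$\|\hat\mu_+-\nu^k\|\le\|\hat\mu-\nu^k\|\le\|G^k\|/\sigma.$$

Equality throughout forces $\hat\mu\ge0$ and $\hat\mu-\nu^k=-G^k/\sigma$. Under the additional hypothesis, the convex set $\partial q(\nu^k)$ contains both $G^k$ and a negative multiple of it, hence also $0$. So $\nu^k$ is a dual solution. Since $\hat\mu\ge0$ and $q(\hat\mu)\le q(\nu^k)$, so is $\mu^{k+1}=\hat\mu$. □

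The next lemma describes what is gained by observing the same active set repeatedly.

**Lemma 2.** *Suppose that $(1+\rho\sigma)^s\ge2$ and that $\mathrm H_s$ uses (3) at iteration $k$. Then*

$$\langle G^k,\mu^{k-s+1}-\nu^k\rangle\ge\|G^k\|^2/\sigma.$$

*Proof.* Let $\alpha=\alpha_k$, $H=M_{\alpha\alpha}$, $\hat\mu=\hat\mu(\alpha)$ and $v=(\nu^k-\hat\mu)_\alpha$. For $k-s<j\le k$, (2) gives

$$(\mu^j-\hat\mu)_\alpha=(I+\rho H)(\nu^j-\hat\mu)_\alpha.$$

The first $s-1$ of these iterations use the first-order update. Hence the coordinates in $\alpha$ contribute

$$\big\langle Hv,\big((I+\rho H)^s-I\big)v\big\rangle$$

to the inner product. The function $\lambda\mapsto((1+\rho\lambda)^s-1)/\lambda$ is nondecreasing for $\lambda>0$, and it is at least $1/\sigma$ at $\lambda=\sigma$. The contribution is therefore at least $\|Hv\|^2/\sigma=\|G^k_\alpha\|^2/\sigma$.

If $s\ge2$, then $G^k$ vanishes outside $\alpha$. If $s=1$, each remaining coordinate contributes $\rho(G^k_i)^2$, and $\rho\ge1/\sigma$. □

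**Lemma 3.** *Consider $\mathrm H_s$ with $(1+\rho\sigma)^s\ge2$, or $\mathrm P_s$ with $s\rho\sigma\ge1$. Let $k'<k$ be consecutive second-order iterations. If $\mu^{k'+1}$ is not a dual solution, then $\Phi_k<\Phi_{k'}$.*

*Proof.* Write $p=\mu^{k'+1}$, $(\nu',G')=(\nu^{k'},G^{k'})$ and $(\nu,G)=(\nu^k,G^k)$.

*The rule $\mathrm H_s$.* The point $z=\mu^{k-s+1}$ is obtained from $p$ by zero or more first-order updates. If $q(z)<q(\nu')$, then (2) and Lemma 2 give

$$q(\nu')-q(\nu)>q(z)-q(\nu)\ge\langle G,z-\nu\rangle\ge\|G\|^2/\sigma,$$

and the claim follows.

Otherwise, by (5), all iterates from $p$ to $z$ have value at least $q(\nu')$. By (4) and Lemma 1,

$$\|z-\nu'\|\le\|p-\nu'\|\le\|G'\|/\sigma,$$

and the first inequality is strict unless $z=p$. Using Lemma 2 and completing a square, we obtain

$$\Phi_{k'}-\Phi_k\ \ge\ \big[q(\nu')-q(\nu)-\langle G,\nu'-\nu\rangle\big]+\frac{\|G-\sigma(z-\nu')\|^2}{2\sigma}+\frac{\|G'\|^2-\sigma^2\|z-\nu'\|^2}{2\sigma}.$$

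All three terms are nonnegative. If they all vanish, then $z=p$, $\|p-\nu'\|=\|G'\|/\sigma$ and $\sigma(p-\nu')=G\in\partial q(\nu')$. Lemma 1 then makes $p$ a dual solution, a contradiction.

*The rule $\mathrm P_s$.* Let $t=k-k'\ge s$. For $k'<j\le k$ we have $\|G^j\|\ge\|G\|$, and by (5),

$$q(\nu^j)\ge q(\nu)+(k-j)\rho\|G\|^2.$$

Summing (4) over these $j$, with $y=\nu'$, gives

$$2t\rho\big(q(\nu)-q(\nu')\big)+t^2\rho^2\|G\|^2+\|\nu-\nu'\|^2\le\|p-\nu'\|^2\le\|G'\|^2/\sigma^2.$$

Dividing by $2t\rho$ and using $t\rho\ge1/\sigma$, we get $\Phi_k\le\Phi_{k'}$.

If equality holds, then $\nu=\nu'$, $\|p-\nu'\|=\|G'\|/\sigma$, and every instance of (4) in the sum is an equality. So each $G^j$ lies in $\partial q(\nu')$, and so does their mean $(p-\nu')/(t\rho)$. Lemma 1 again gives a contradiction. □

We can now remove the identification assumption.

**Theorem 1.** *Apply $\mathrm H_s$ with constant $\rho$ and $(1+\rho\sigma)^s\ge2$, or $\mathrm P_s$ with constant $\rho$ and $s\rho\sigma\ge1$, to problem (1). From any $\mu^0\ge0$, at most $3^n$ second-order updates fail to return a dual solution. Moreover, $x^k\to x^*$ and $\mu^k$ converges to a dual solution. If $x^*$ is regular and strictly complementary, both limits are reached in finitely many iterations.*

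*Proof.* The output of a second-order update determines the rest of the run. If a nonoptimal output occurred twice, the run would be eventually periodic and would never reach a dual solution, contrary to Lemma 3. There are at most $3^n$ possible outputs, which proves the first claim.

Thus the run either reaches a dual solution or eventually uses only first-order updates. In both cases $\mu^k$ converges to a dual solution $\mu^*$, and $x^{k+1}=x(\nu^k)\to x^*$.

Under the last hypothesis, $\mu^*+\rho g(x^*)$ has no zero entry, and its positive entries form a nonsingular set. Eventually $\alpha_k$ equals this set, so second-order updates occur infinitely often. One of them must return a dual solution. □

## 4 Cycling below the thresholds

Both thresholds are attained by one family. For $0<\varepsilon\le1/4$, let $a=(\sqrt{1-\varepsilon-\varepsilon^2},\sqrt\varepsilon,\varepsilon)$, a unit vector, and put

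$$Y=\frac{a_1a_2}{\varepsilon^2},\qquad Z=\frac{1+\varepsilon}{\varepsilon},\qquad U=12(Y+Z).$$

Consider

$$\text{Minimize } \tfrac12\|x\|^2+Ux_1\ \text{ subject to }\ a^Tx=0,\quad 0\le x_1\le U,\quad |x_2|\le1,\quad |x_3|\le u_3, \tag{6}$$

where $u_3>0$ will be chosen. The solution $x^*=0$ is regular and strictly complementary.

Write $\mu=(\mu_\ell,\mu_u)$ and $y=\mu_\ell-\mu_u-(U,0,0)$. Then $x(\mu)=(I-aa^T)y$. A nonsingular set involves at most two variables. Up to changes of sign of the coordinates, $M_{\alpha\alpha}$ is then a principal submatrix of $I-aa^T$. The submatrix omitting variable $j$ has eigenvalues $1$ and $a_j^2$. Hence

$$\sigma=\varepsilon^2.$$

Let $p_\pm$ give the bound $x_1\ge0$ the multiplier $U\pm Y$, and all other bounds the multiplier zero. Let $\alpha_-$ consist of the bounds $x_1\ge0$ and $x_2\ge-1$, and let $\alpha_+$ consist of $x_1\ge0$ and $x_2\le1$.

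With $\bar a=(a_1,a_2)$ and $H=I-\bar a\bar a^T$, the Newton point of $\alpha_-$ has

$$(y_1,y_2)=H^{-1}(0,-1)=(I+\bar a\bar a^T/\sigma)(0,-1)=-(Y,Z).$$

Its second multiplier is negative, so the second-order update on $\alpha_-$ returns $p_-$. Likewise, the update on $\alpha_+$ returns $p_+$.

**Theorem 2.** *Let $\tau>0$ and $(1+\tau)^s<2$. Take $u_3=U$ and $\varepsilon$ sufficiently small, and start from $\mu^0=p_+$. Use any penalty parameters with $0<\rho_k\sigma\le\tau$. Use $\mathrm H_s$, or any other rule that applies (3) no later than $\mathrm H_s$ would. Then the second-order updates return $p_-$ and $p_+$ alternately forever, and $|x_2^k|\ge1/2$ for all $k\ge1$.*

*Proof.* Choose $\varepsilon$ so that

$$\varepsilon^2+\frac{(1+\varepsilon)^2}{2+\varepsilon}<(1+\tau)^{-s}. \tag{7}$$

We claim that, under first-order updates from $p_+$, the first $s$ subproblems have active set $\alpha_-$. With this guess, the estimate produced by subproblem $j$, for $1\le j\le s$, has $y_3=0$ and

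$$(y_1,y_2)=-(Y,Z)+\prod_{i<j}(I+\rho_iH)^{-1}(2Y,Z).$$

The matrix $H$ has eigenvalue $\sigma$ on $\bar a$ and eigenvalue $1$ on its orthogonal complement. The second component of the projection of $(2Y,Z)$ onto $\bar a$ is

$$B=\frac{a_2(2a_1Y+a_2Z)}{1-\sigma}=\frac{2+\varepsilon}{\varepsilon(1+\varepsilon)}.$$

Thus $Z/B=(1+\varepsilon)^2/(2+\varepsilon)<1$. Put $\theta=\prod_{i<j}(1+\rho_i\sigma)^{-1}$ and $\theta'=\prod_{i<j}(1+\rho_i)^{-1}$. Then

$$y_2=(1-\theta')(B-Z)-(1-\theta)B,\qquad x_2=-1+\sigma\theta B-\theta'(B-Z). \tag{8}$$

With $S=\sum_{i<j}\rho_i$ we have $1-\theta'\ge S/(1+S)$ and $1-\theta\le\sigma S$. By (7),

$$\frac{1-\theta}{1-\theta'}\le1-\theta+\sigma\le1-(1+\tau)^{-s}+\varepsilon^2<1-\frac ZB.$$

So $y_2>0$. Also $x_2\le-1+\sigma B\le-1+2\varepsilon\le-1/2$, and $\|x\|\le\|y\|\le3(Y+Z)=U/4$. Hence both multipliers in $\alpha_-$ are positive, and all other bounds hold strictly with zero multipliers. This verifies the guess.

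A second-order update therefore occurs within $s$ iterations and returns $p_-$. The same computation with the signs of $x$ and $y$ reversed leads from $p_-$, through $\alpha_+$, back to $p_+$. □

The optimal active set $\alpha^*$ has $\sigma_{\alpha^*}=\varepsilon+\varepsilon^2$. For $\rho=\tau/\sigma$, the local contraction factor $(1+\rho\sigma_{\alpha^*})^{-1}$ of the first-order update is thus arbitrarily small. So the threshold cannot be stated in terms of $\rho\sigma_{\alpha^*}$.

**Remark 1.** Let $\rho$ be constant and put $\beta_k=\{i:\mu^k_i+\rho g_i(x^k)\ge0\}$. The test in [5, Section 5.1] is $\beta_k=\alpha_k$, and the one in [5, Section 2.1] is $\beta_{k-1}=\beta_k$. After a first-order update on $\alpha_-$ in the run above, $\mu^k+\rho g(x^k)$ equals $2\mu^k-\mu^{k-1}$ on $\alpha_-$ and is negative elsewhere. Its entry for $x_1\ge0$ is at least $U/4$.

After one step from $p_+$, its entry for $x_2\ge-1$ is positive as well. The first test is therefore met by the second iteration, and it produces a cycle for each $\rho\sigma<\sqrt2-1$ when $\varepsilon$ is small.

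Now fix $\rho$ and let $\varepsilon\to0$. By (8), after $j$ steps $y_2/Z\to1-(1+\rho)^{-j}$, so that entry is also positive after two steps. The second test is then met by the third iteration, and Theorem 2 applies with $s=3$. Hence it produces a cycle for each fixed $\rho$ when $\varepsilon$ is small.

To defeat the periodic rule, we tighten the bounds on $x_3$.

**Theorem 3.** *Let $0<\tau<1/s$. There are $\varepsilon$ and $u_3$ such that $\mathrm P_s$, applied to (6) from $p_+$ with constant $\rho=\tau/\sigma$, returns $p_-$ and $p_+$ alternately at its second-order updates.*

*Proof.* Let $\kappa_0=(1-s\tau)/(1+s\tau)>0$, which solves $1-s\tau(1+\kappa)=\kappa$. Define

$$\Lambda_j=1-j\tau(1+\kappa)\quad(0\le j<s),\qquad \Lambda_s=\frac{\Lambda_{s-1}-\tau}{1+\tau}.$$

At $\kappa=\kappa_0$ we have $\Lambda_s=\kappa_0<\Lambda_{s-1}$, and $\Lambda_s$ is nonincreasing in $\kappa$. We can therefore fix $\kappa$ slightly above $\kappa_0$ with

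$$\Lambda_j>\kappa\quad(j<s),\qquad 0<\Lambda_s<\kappa. \tag{9}$$

Set $u_3=\kappa/\sqrt\varepsilon$, and use the scaled variables $\xi_i=a_ix_i/\sqrt\varepsilon$ and $\eta_i=\varepsilon^{3/2}y_i/a_i$. The lower bounds become $l=(0,-1,-\kappa)$, and $p_+$ becomes $\eta=(1,0,0)$.

We guess that all three lower bounds are active in the first $s-1$ subproblems, and that the active set of subproblem $s$ is $\alpha_-$. Denote the new estimate by $\eta^+$ and the scaled equality multiplier by $\Lambda$. The optimality conditions are

$$\sum_i\xi_i=0,\qquad \eta_i^+-\Lambda=\frac{\varepsilon^2}{a_i^2}\,\xi_i,\qquad \begin{cases}\tau(l_i-\xi_i)=a_i^2(\eta_i^+-\eta_i)&\text{if lower bound $i$ is active},\\ \eta_i^+=0&\text{otherwise}.\end{cases}$$

As $\varepsilon\to0$, the coefficients $(a_i^2)$ tend to $(1,0,0)$ and $(\varepsilon^2/a_i^2)$ tend to $(0,0,1)$. The limiting square systems have the unique solutions

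$$\begin{aligned}j<s:&\quad \Lambda=\Lambda_j,&\xi&=(1+\kappa,-1,-\kappa),&\eta^+&=(\Lambda_j,\Lambda_j,\Lambda_j-\kappa),\\ j=s:&\quad\Lambda=\Lambda_s,&\xi&=(1+\Lambda_s,-1,-\Lambda_s),&\eta^+&=(\Lambda_s,\Lambda_s,0).\end{aligned}$$

By (9), the multipliers of the guessed active bounds are positive, and the upper bounds are strictly inactive. At $j=s$, the third lower bound is inactive if $a_3^2\eta_3+\tau(l_3-\xi_3)<0$, and this quantity tends to $\tau(\Lambda_s-\kappa)<0$. By continuity, all $s$ guesses are correct for small $\varepsilon$.

Thus the $s$-th iteration returns $p_-$. Reversing signs gives the other half of the cycle. □

Theorems 1–3 establish the table in the introduction.

## 5 Adaptive waiting times

Theorem 1 yields a rule that needs no advance knowledge of $\sigma$.

**Corollary 1.** *Fix any $\rho>0$. Let $\bar\sigma_k$ be the minimum of $1/\rho$ and the numbers $\sigma_{\alpha_j}$ for the nonsingular sets with $j\le k$. Use (3) exactly when $\alpha_k$ is nonsingular and $(1+\rho\bar\sigma_k)^{t_k}\ge2$. Then $(x^k,\mu^k)$ converges to a primal-dual solution of (1). Convergence is finite if $x^*$ is regular and strictly complementary.*

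*Proof.* The sequence $\bar\sigma_k$ is eventually a constant $\bar\sigma$. If another second-order update occurs afterwards, the rule from then on is $\mathrm H_s$, for the least $s$ with $(1+\rho\bar\sigma)^s\ge2$. Section 3 then applies with $\bar\sigma$ in place of $\sigma$. Otherwise the run converges by first-order updates. As in the proof of Theorem 1, this last case is impossible if $x^*$ is regular and strictly complementary. □

The running minimum may seem wasteful. For $C\ge2$, consider instead the following rule.

- **Adaptive rule $\mathrm A_C$:** use (3) if $\alpha_k$ is nonsingular and $(1+\rho\sigma_{\alpha_k})^{t_k}\ge C$.

By the recursion in Lemma 2, each correction $\|\mu^{k+1}-\nu^k\|$ is then at most $1/(C-1)$ times the distance just travelled on the same active set. Nevertheless, these corrections can close a cycle for every $C$.

We first draw the cycle and then fit a convex function to it, a strategy used for first-order methods in [9]. The use of successive orthogonal directions is borrowed from the study of self-contracted curves [8].

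### 5.1 A closed chain of arcs

The basic piece is a quadratic gradient trajectory whose velocity has a negative inner product with its starting point for a prescribed time, although its limit is farther from the origin than its starting point.

**Lemma 4.** *For every $T>0$ there are $d\ge2$, a symmetric $d\times d$ matrix $H$ with least eigenvalue $1$, a unit vector $p$, and a nonzero $h\perp p$ such that $\psi(t)=He^{-tH}h$ satisfies*

$$\langle\psi(t),p\rangle>0,\qquad\langle\psi(t),p-h\rangle>0\qquad(0\le t\le T).$$

*Proof.* Choose $d$ with $d(1-e^{-T})^{d-1}<1$, and write

$$P(z)=\frac1d-(1-z)^{d-1}=\sum_{j=1}^d j\,b_jz^{j-1}.$$

Then $P>0$ on $[e^{-T},1]$ and $\sum_jb_j=\int_0^1P=0$. Take $p=b/\|b\|$, $H=\operatorname{diag}(1,\dots,d)$ and $h=\delta(1,\dots,1)$. We have $h\perp p$ and

$$\langle\psi(t),p\rangle=\delta e^{-t}P(e^{-t})/\|b\|>0.$$

Since $\langle\psi(t),h\rangle=O(\delta^2)$, the second inequality holds for small $\delta>0$. □

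**Lemma 5.** *For every $T>0$ there are $\omega>0$, $N\ge2$, and distinct points $p_1,\dots,p_N$ in a Euclidean space, with the following properties. Put $p_{N+1}=p_1$. For each $i$ there is a subspace $E_i\ni p_i,p_{i+1}$ and a symmetric operator $H_i$ on $E_i$ with least eigenvalue $1$. Define*

$$\gamma_i(t)=p_{i+1}+e^{-tH_i}(p_i-p_{i+1}),\qquad\psi_i=-\gamma_i',\qquad o_i=\gamma_i(T).$$

*The arc $\gamma_i([0,T])$ lies in the interior of a full-dimensional simplex of $E_i$, and the vertex sets $V_i$ of these simplices satisfy*

$$\langle\psi_i(t),o_i-v\rangle\ge3\omega\qquad(i<j,\ v\in V_j,\ 0\le t\le T), \tag{10}$$

$$\langle\psi_j(T),v-o_j\rangle\ge-\omega\qquad(j<N,\ v\in V_j). \tag{11}$$

*Proof.* *The first $N-1$ arcs.* Take $d,H,p,h$ from Lemma 4. Let $p_1$ be a unit vector, and let $F_1,F_2,\dots$ be mutually orthogonal spaces of dimension $d-1$, all orthogonal to $p_1$.

Given $p_i$, put $E_i=\operatorname{span}(p_i)\oplus F_i$. Choose a scaled linear isometry from $\mathbb R^d$ onto $E_i$ that maps $p$ to $p_i$. Let it carry $H$ to $H_i$ and $p-h$ to $p_{i+1}$. Then $p_{i+1}-p_i\in F_i$ and $\|p_{i+1}\|^2=(1+\|h\|^2)\|p_i\|^2$. Stop at an $N$ with $R=\|p_N-p_1\|\ge3e^T$.

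By Lemma 4, for $j<N$ the arc $\gamma_j([0,T])$ lies in

$$D_j=\{\kappa p_j+f:\kappa\le1,\ f\in F_j\}.$$

*The closing arc.* The unit vector $w=(p_N-p_1)/R$ is orthogonal to $p_1$. On $E_N=\operatorname{span}(p_1,p_N)$, let $H_N$ have eigenvalue $1$ on $w-p_1$ and eigenvalue $2$ on $w+p_1$. With $z=e^{-t}$,

$$\gamma_N(t)=\frac{z+z^2}{2}\,p_N-\frac{(1-z)(Rz-2-z)}2\,p_1.$$

For $0\le t\le T$ this point lies in $D_N=\{\kappa p_N-\chi p_1:\kappa\le1,\ \chi\ge0\}$.

*Separation.* Let $i<j$. The orthogonal projections of $p_j$ and $p_1$ onto $E_i$ are $p_{i+1}$ and $p_i/\|p_i\|^2$, respectively. Also $F_j\perp E_i$ if $j<N$. Hence any $v\in D_j$ projects to $\kappa p_{i+1}-\chi p_i$ with $\kappa\le1$ and $\chi\ge0$, and

$$\langle\psi_i(t),o_i-v\rangle=\langle\psi_i(t),o_i-p_{i+1}\rangle+(1-\kappa)\langle\psi_i(t),p_{i+1}\rangle+\chi\langle\psi_i(t),p_i\rangle.$$

The last two terms are nonnegative by Lemma 4. The first is the value at $p_i-p_{i+1}$ of the positive definite form $H_ie^{-(t+T)H_i}$. Let $4\omega>0$ be its minimum over $i<N$ and $0\le t\le T$. Thus the left side is at least $4\omega$ on $D_j$.

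*The simplices.* Each arc lies in two halfspaces of $E_j$ with linearly independent normals. For $j=N$ they are the two that define $D_N$. For $j<N$ they are $D_j$ and $\{v:\langle\psi_j(T),v-o_j\rangle\ge0\}$. The latter contains the arc because $e^{-tH_j}-e^{-TH_j}$ is positive semidefinite and commutes with $H_j$. The normals $p_j$ and $\psi_j(T)$ are independent because $p_j-p_{j+1}$ is orthogonal to the first and not to the second.

Move both halfspaces slightly outward, so that the inequalities required of $V_j$ in (10) and (11) hold on their intersection. Choose affine coordinates $\xi$ on $E_j$ in which these halfspaces are $\xi_1\ge0$ and $\xi_2\ge0$, and in which all coordinates are positive on the arc. The simplex $\{\xi\ge0:\sum_l\xi_l\le L\}$ has the required properties for large $L$. □

### 5.2 The quadratic program

**Theorem 4.** *For every $C\ge2$ there are a problem (1) with $Q=I$ and a regular, strictly complementary solution, a constant $\rho>0$, and a starting multiplier for which $\mathrm A_C$ cycles without reaching a dual solution. The dimension of the problem depends on $C$.*

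*Proof.* Apply Lemma 5 with $T=1+\ln C$.

*Step 1: a model that follows the arcs.* For a small $\eta\in(0,1)$, put $\eta_j=\eta^j$ and $B_j=e^{\eta_jH_j}-I$ on $E_j$. Introduce weights $w_{jv}\ge0$ for $v\in V_j$, and a point $y$, subject to

$$y-\sum_{j,v}w_{jv}v=0,\qquad 1-\sum_{j,v}w_{jv}=0. \tag{12}$$

With $z_j=\sum_{v\in V_j}w_{jv}(v-o_j)\in E_j$, define the convex quadratic

$$\varphi(w)=\sum_j\Big[2\omega\eta_j\sum_{v\in V_j}w_{jv}+\langle B_j(o_j-p_{j+1}),z_j\rangle+\tfrac12\langle z_j,B_jz_j\rangle\Big].$$

If only block $i$ of the weights is nonzero, they are the barycentric coordinates of $y\in E_i$, and

$$\varphi=\text{constant}+\tfrac12\langle y-p_{i+1},B_i(y-p_{i+1})\rangle. \tag{13}$$

Let $\eta_i\le t\le T$. We claim that $\varphi(w)+\frac12\|y-\gamma_i(t-\eta_i)\|^2$ is minimized at $y=\gamma_i(t)$, with positive weights in block $i$ and zero weights elsewhere. Put

$$G=\gamma_i(t-\eta_i)-\gamma_i(t)=B_i(\gamma_i(t)-p_{i+1})=\eta_i\big(\psi_i(t)+O(\eta)\big).$$

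Eliminate $y$ by (12). At the proposed point, the derivative with respect to every weight in block $i$ equals $2\omega\eta_i-\langle G,o_i\rangle$. For $j\ne i$, the derivative with respect to $w_{jv}$ exceeds this number by the reduced cost

$$2\omega\eta_j+\langle B_j(o_j-p_{j+1}),v-o_j\rangle-2\omega\eta_i+\langle G,o_i-v\rangle. \tag{14}$$

Note that $B_j(o_j-p_{j+1})=\eta_j(\psi_j(T)+O(\eta))$. If $j>i$, then (14) is at least $\eta_i(\omega-O(\eta))$ by (10). If $j<i$, it is at least $\eta_j(\omega-O(\eta))$ by (11). These estimates are uniform in $t$. Fix $\eta$ so small that all reduced costs are positive. This proves the claim.

Starting from $p_i$, the model therefore stays on block $i$ for at least $s_i=\lfloor T/\eta_i\rfloor$ proximal steps. By (13), minimizing over that block without sign constraints gives $y=p_{i+1}$.

*Step 2: passage to an orthant.* Write (12) as $c(y,w)=0$. For $\varepsilon>0$ define

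$$\mu=(y+L\mathbf 1,\ \varepsilon w),\qquad q_\varepsilon(\mu)=\varphi(w)+\frac\varepsilon2\|(y,w)\|^2+\frac1{2\varepsilon}\|c(y,w)\|^2,$$

where $L$ is so large that $y+L\mathbf 1>0$ on all the arcs. This quadratic has a positive definite Hessian $M$. Let $\alpha^{(i)}$ consist of all coordinates of $y$ and block $i$ of $w$.

Consider minimizing $q_\varepsilon(\mu)+\frac\theta2\|\mu-\mu^-\|^2$ over the vectors supported on $\alpha^{(i)}$. The case $\theta=1$ is a proximal step with parameter $1$, and $\theta=0$ gives the Newton point. The last term equals

$$\tfrac\theta2\big(\|y-y^-\|^2+\varepsilon^2\|w-w^-\|^2\big).$$

Introduce $\pi$ by $c(y,w)=\varepsilon\pi$. The optimality conditions become a square linear system in $y$, $\pi$ and block $i$ of $w$, with coefficients continuous at $\varepsilon=0$. At $\varepsilon=0$ it is the KKT system of the model on block $i$. That system is nonsingular: the restricted constraints (12) have full row rank, and by (13) the objective is strictly convex on their solution set.

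Consequently, as $\varepsilon\to0$, the Newton point of $\alpha^{(i)}$ has $y\to p_{i+1}$ and bounded $w$. Taking its positive part preserves both properties. The following $s_{i+1}$ restricted proximal steps converge to those of the model, and so do their reduced costs. Indices are cyclic here. The strict inequalities of Step 1 show that, for small $\varepsilon$, these are the true proximal steps on the orthant, with active set $\alpha^{(i+1)}$.

We also need the eigenvalues. Let $K_\varepsilon$ be the primal block of the inverse of the above system for $\theta=0$, and let $D=\operatorname{diag}(I,\varepsilon I)$. For $\alpha=\alpha^{(i)}$ we have $M_{\alpha\alpha}^{-1}=DK_\varepsilon D$. By (13), the $y$-block of $K_0$ is $B_i^{-1}$ on $E_i$ and zero on $E_i^\perp$. Hence

$$\lambda_{\min}(M_{\alpha\alpha})\to\lambda_{\min}(B_i)=e^{\eta_i}-1.$$

Since $e^{\eta_is_i}>e^{T-1}=C$, we can fix $\varepsilon$ with $(1+\lambda_{\min}(M_{\alpha\alpha}))^{s_i}>C$ for every $i$.

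The rule $\mathrm A_C$ therefore makes its second-order update before the active set can leave $\alpha^{(i)}$. Started at $\hat\mu(\alpha^{(N)})_+$, it cycles through the $N$ distinct points $\hat\mu(\alpha^{(i)})_+$. No iterate is optimal, since optimal multipliers are fixed points.

*Step 3: the primal problem.* Write $q_\varepsilon(\mu)=\frac12\mu^TM\mu+r^T\mu+\text{constant}$, and let $\mu^*$ be its minimizer on the orthant. Slightly increase each $r_j$ for which $\mu_j^*=(M\mu^*+r)_j=0$. The minimizer is unchanged and becomes strictly complementary. The cycle persists, because it is certified by finitely many strict inequalities.

Choose $\rho>\|M\|$, put $W=((I-M/\rho)^{-1}-I)^{1/2}$, and consider

$$\text{Minimize } \tfrac12\|x'\|^2+\tfrac12\|x''\|^2\ \text{ subject to }\ x'=Wx'',\quad x'\ge-r.$$

For a multiplier $\tilde\mu$, the minimizer of the Lagrangian has $x'=W^2(I+W^2)^{-1}\tilde\mu=M\tilde\mu/\rho$. So the function $q$ of this problem is $\rho\,q_\varepsilon(\tilde\mu/\rho)$, up to a constant. With penalty $\rho$, the vectors $\tilde\mu^k/\rho$ follow the iteration of Step 2, and $\rho\sigma_\alpha=\lambda_{\min}(M_{\alpha\alpha})$. The solution is regular because $W$ is nonsingular.

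Finally, add upper bounds on $x'$ and two-sided bounds on $x''$ that hold strictly at the solution and at the finitely many primal iterates. With zero initial multipliers they never become active, and the problem has the form (1). □

## 6 Conclusions

For strictly convex quadratic programs, with exact subproblem solutions and a constant penalty parameter, the identification assumption in the finite convergence theory of the hybrid rule $\mathrm H_s$ can be dropped exactly when $(1+\rho\sigma)^s\ge2$. Below this threshold the rule can cycle on a problem with three variables, identity Hessian and a regular, strictly complementary solution. Without the comparison of active sets, the exact condition is $s\rho\sigma\ge1$.

The waiting time can safely be computed from the least eigenvalue met so far, but the same formula with the current eigenvalue fails for every constant $C$. The dimension of that counterexample grows with $C$, and we have not determined the least dimension in which $\mathrm A_C$ can cycle. We also leave open how the thresholds change when the subproblems are solved inexactly.
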